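\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\de}{\,\mathrm d}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\proj}{\mathbf P}
\newcommand{\att}{\mathsf{ATT}}
\newcommand{\cY}{\mathcal Y}
\newcommand{\toP}{\xrightarrow{\PP}}
\renewcommand{\paragraph}[1]{\par\smallskip\noindent\textbf{#1}\hspace{1em}\ignorespaces}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title[A Short Proof of the Scaling Limits of Attention]{A Short Proof of the Scaling Limits of Long-Context Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

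\begin{abstract}
Bruno, Chen, Lin, Polyanskiy and Rigollet determined the limits of the ordered weights and of the output of softmax attention over $n$ i.i.d.\ keys on $\Sph$, for inverse temperatures below, at, and above $n^{2/(d-1)}$. We give a short proof of this entire classification. In suitable coordinates, the context can be obtained from one homogeneous Poisson process by inserting and deleting points whose total Gaussian weight tends to zero. The critical and supercritical limits, for weights and outputs alike, are then read off that process. The subcritical limits follow in the same coordinates from Chebyshev's inequality and the central limit theorem for bounded summands. We assume only that the key density is positive and continuous at the query, and, for the subcritical output, differentiable there.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

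As a context grows, more of its keys land close to any given query, and an attention head must lower its temperature to tell them apart. For a query $q\in\Sph$, keys $x_1,\dots,x_n\in\Sph$, an inverse temperature $\beta_n>0$ and a value matrix $V\in\R^{d\times d}$, the \emph{attention weights} and the \emph{attention output} are
\begin{equation}\label{eq:attention}
A_i=\frac{e^{\beta_n\langle q,x_i\rangle}}{\sum_{j=1}^n e^{\beta_n\langle q,x_j\rangle}},
\qquad
\att(n)=V\sum_{i=1}^nA_ix_i .
\end{equation}

The main result of Bruno, Chen, Lin, Polyanskiy and Rigollet~\cite{BCLPR} classifies the limits of these quantities for i.i.d.\ keys. If $\beta_n\gg n^{2/(d-1)}$, one key takes all the weight. If $\beta_n\sim\gamma n^{2/(d-1)}$, the ordered weights converge to the softmax of a Poisson process. If $1\ll\beta_n\ll n^{2/(d-1)}$, they follow a deterministic profile. Each regime also has a limit law for the output, so the classification has six parts. In~\cite{BCLPR} they are proved by six different arguments, supported by fourteen lemmas. This suggests the following question.
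\begin{quote}
\emph{Can the context be compared with its limit directly, so that the limit laws need no separate convergence arguments?}
\end{quote}

\paragraph{Our contributions.}
We prove all six parts, with their constants and in every dimension $d\ge2$, from two short lemmas.

\begin{itemize}
\item[\textbf{(C1)}] \emph{One coupling gives four of the six limits.}
We construct the rescaled context from a fixed homogeneous Poisson process $\Pi$ so that the points at which the two differ have vanishing total Gaussian weight. With high probability the nearest keys are then \emph{equal} to the nearest points of $\Pi$, and the same estimate controls the numerator and denominator of the softmax. No quantile function, representation of order statistics, or weak convergence of point processes is needed.

\item[\textbf{(C2)}] \emph{One formula for each subcritical limit.}
All statements about the weights come from the law of large numbers~\eqref{eq:lln}. The three output regimes are three readings of the expansion~\eqref{eq:expansion}.

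\item[\textbf{(C3)}] \emph{Regularity at one point.}
The output limits are proved in~\cite{BCLPR} for $C^2$ densities. Here continuity at $q$ suffices, except for the subcritical output, where we use differentiability at $q$.
\end{itemize}

Table~\ref{tab:comparison} lists the steps that are replaced.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.17\textwidth}p{0.46\textwidth}p{0.28\textwidth}@{}}
\toprule
Limit & Proof in~\cite{BCLPR} & Proof here\\
\midrule
Supercritical weights & Conditioning on the minimum; a double integral; beta-function asymptotics & The coupling\\[2pt]
Critical weights & Quantile asymptotics; R\'enyi's representation; a strong law and a dominating series & The coupling\\[2pt]
Supercritical output & Marked point-process limit; continuity of the first atom; a conditional moment bound & The coupling\\[2pt]
Critical output & Marked point-process limit; continuous mapping; two truncation arguments & The coupling\\[2pt]
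Subcritical weights & Partition function; intermediate order statistics; an $L^1$ limit of their integral & Counting keys in balls\\[2pt]
Subcritical output & Three moment estimates; Lyapunov's condition in three regimes & Two moments; one limit theorem for bounded terms\\
\bottomrule
\end{tabular}
\medskip
\caption{The two proofs compared.}
\label{tab:comparison}
\end{table}

\paragraph{Related work.}
The limit laws are those of~\cite{BCLPR}, which contains the only earlier proof we know. Our subcritical arguments keep its use of Chebyshev's inequality, Taylor expansion and a central limit theorem. Hayase and Karakida~\cite{HK} locate the collapse of a deterministic softmax row by counting score gaps. Their criterion identifies a scale, rather than the limit laws above.

The tools are classical. Coupling an i.i.d.\ sample near a point with a homogeneous Poisson process is a device from geometric probability, and our construction is that of Penrose and Yukich~\cite[Lemma~3.1]{PY}, who use it to match the two configurations on bounded sets. The observation here is that its error, measured with a Gaussian weight over the whole space, controls the softmax at every critical or supercritical temperature. Lemma~\ref{lem:local} is the usual approximate-identity estimate of kernel smoothing, as in~\cite{Parzen}. It is well known that attention is a Gaussian kernel average (see, e.g.,~\cite{Santos}). The subcritical drift is the mean shift of Fukunaga and Hostetler~\cite{FH}, studied on the sphere in~\cite{ZC}. We use none of these results as a black box.

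\paragraph{Notation.}
Put $p=d-1$ and $\alpha=2/p$. We identify the tangent space $q^\perp$ with $\R^p$ and write $\proj_q=\Id-qq^\top$. Let
\[
T_i=1-\langle q,x_i\rangle,\qquad Z_n=\sum_{i=1}^ne^{-\beta_nT_i},\qquad\text{so that}\qquad A_i=\frac{e^{-\beta_nT_i}}{Z_n}.
\]
A subscript $(i)$ refers to the $i$-th closest key to $q$; thus $A_{(1)}\ge\dots\ge A_{(n)}$. We write $\Rightarrow$ for convergence in distribution, and ``with high probability'' means with probability tending to one. The constant of~\cite{BCLPR} is
\[
C(q)=\frac{(2\pi)^{p/2}}{\Gamma(1+1/\alpha)}\,\rho(q),
\]
where $\rho$ is the key density. By the formula for the volume of a ball,
\begin{equation}\label{eq:volume}
\operatorname{Vol}\{u\in\R^p:|u|^2/2\le y\}=\frac{C(q)}{\rho(q)}\,y^{1/\alpha}.
\end{equation}

\paragraph{Organization.}
Section~\ref{sec:setup} gives the model and the coordinates. Sections~\ref{sec:weights} and~\ref{sec:outputs} state the six limits, numbered as in~\cite{BCLPR}. The appendices contain the two lemmas and the complete proofs.

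\section{Setup}\label{sec:setup}

The following assumption is in force throughout.

\begin{assumption}[i.i.d.\ context]\label{a:iid}
The dimension $d\ge2$ and the query $q\in\Sph$ do not depend on $n$. The keys are independent and have a common density $\rho$ with respect to surface measure, which is positive and continuous at the point $q$.
\end{assumption}

\noindent\emph{Coordinates in which the kernel is Gaussian.}
We record a key by its direction from $q$ and its Euclidean distance to $q$; for $d=3$ this is Lambert's azimuthal projection. That is, we write $x_i=q+\psi(v_i)$ with $v_i\in\R^p$ and $|v_i|<2$, where
\[
\psi(v)=\sqrt{1-|v|^2/4}\;v-\tfrac12|v|^2q .
\]
This covers every point of the sphere but $-q$. We have $|\psi(v)|=|v|$ and $|\psi(v)-v|\le|v|^2$, and $T_i=|v_i|^2/2$ exactly.

A point at angle $\phi$ from $q$ has $r=|v|=2\sin(\phi/2)$. Hence surface measure in polar coordinates is $(\sin\phi)^{p-1}\de\phi\de\theta=(1-r^2/4)^{(p-2)/2}r^{p-1}\de r\de\theta$, and $v_i$ has density $\rho(q)f$, where
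\begin{equation}\label{eq:f}
f(v)=\frac{\rho(q+\psi(v))}{\rho(q)}\,\bigl(1-|v|^2/4\bigr)^{(p-2)/2}.
\end{equation}
We set $f=0$ and $\psi=0$ for $|v|\ge2$. The function $f$ is integrable, and $f(v)\to1$ as $v\to0$.

\smallskip
\noindent\emph{Rescaling.}
Given a scale $b_n\to\infty$, define
\[
u_i=\sqrt{b_n}\,v_i,\qquad \kappa_n=n\rho(q)\,b_n^{-1/\alpha},\qquad f_n(u)=f\bigl(u/\sqrt{b_n}\bigr).
\]
The $u_i$ are i.i.d.\ with density $\kappa_nf_n/n$, and
\begin{equation}\label{eq:rescaled}
\beta_nT_i=\frac{\beta_n}{b_n}\,\frac{|u_i|^2}{2},\qquad
\sqrt{b_n}\,|x_i-q|=|u_i|,\qquad
\bigl|\sqrt{b_n}(x_i-q)-u_i\bigr|\le\frac{|u_i|^2}{\sqrt{b_n}} .
\end{equation}

\section{Scaling limits of attention weights}\label{sec:weights}

\subsection{The idea of the proof}
Take $b_n=\beta_n$. Attention then applies the fixed kernel $e^{-|u|^2/2}$ to a cloud with about $\kappa_n=\rho(q)(\beta_nn^{-\alpha})^{-1/\alpha}$ points per unit volume. If $\kappa_n\to\infty$, sums over the cloud become Gaussian integrals. If $\kappa_n$ has a positive finite limit, the cloud is a homogeneous Poisson process, up to points that the kernel does not see. If $\kappa_n\to0$, we choose $b_n$ of order $n^\alpha$ instead; the cloud is again Poisson, and the kernel narrows until only the nearest point counts.

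\subsection{Supercritical regime}

\begin{theorem}[Supercritical regime]\label{thm:super}
If $\beta_nn^{-\alpha}\to\infty$, then $A_{(1)}\toP1$, and $A_{(i)}\toP0$ for each $i\ge2$.
\end{theorem}

See Appendix~\ref{app:super} for the proof.

\subsection{Critical regime}

\begin{theorem}[Critical regime]\label{thm:critical}
Suppose $\beta_nn^{-\alpha}\to\gamma\in(0,\infty)$. Let $Y_1<Y_2<\cdots$ be the points of a Poisson process on $[0,\infty)$ with intensity measure $\Lambda([0,y])=C(q)(y/\gamma)^{1/\alpha}$. Then, for each $k\ge1$,
\[
(A_{(1)},\dots,A_{(k)})\Rightarrow\frac{(e^{-Y_1},\dots,e^{-Y_k})}{\sum_{j\ge1}e^{-Y_j}} .
\]
\end{theorem}

See Appendix~\ref{app:critical} for the proof.

\subsection{Subcritical regime}
Let $m_n=C(q)\,n\beta_n^{-1/\alpha}$, and define the normalized incomplete gamma function
\[
H(x)=\frac1{\Gamma(1/\alpha)}\int_0^{x^\alpha}y^{1/\alpha-1}e^{-y}\de y .
\]

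\begin{theorem}[Subcritical regime]\label{thm:sub}
If $\beta_nn^{-\alpha}\to0$, then $A_{(i)}\toP0$ for each $i\ge1$. If also $\beta_n\to\infty$, and $k_n$ are positive integers with $k_n/m_n\to x\in[0,\infty)$, then
\[
\frac{A_{(k_n)}}{A_{(1)}}\toP e^{-x^\alpha},\qquad
m_nA_{(k_n)}\toP\frac{e^{-x^\alpha}}{\Gamma(1+1/\alpha)},\qquad
\sum_{i=1}^{k_n}A_{(i)}\toP H(x).
\]
\end{theorem}

See Appendix~\ref{app:sub} for the proof.

\section{Scaling limits of attention outputs}\label{sec:outputs}

The next three theorems, proved in Appendix~\ref{app:outputs}, concern the displacement
\[
\cY_n(q)=\att(n)-Vq=V\sum_{i=1}^nA_i(x_i-q).
\]
In each of them the factor multiplying $\cY_n(q)$ diverges, so each implies $\att(n)\toP Vq$.

\subsection{Extreme-value output limits}
Let $\nu_q$ be the uniform probability measure on the unit sphere of $q^\perp$.

\begin{theorem}[Supercritical output]\label{thm:out-super}
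Suppose $\beta_nn^{-\alpha}\to\infty$, and put $a_n=(C(q)n)^\alpha$. Then
\[
\sqrt{a_n}\,\cY_n(q)\Rightarrow V\sqrt{2R}\,\Theta,
\]
where $R$ and $\Theta$ are independent, $\PP(R>r)=e^{-r^{1/\alpha}}$ for $r\ge0$, and $\Theta\sim\nu_q$.
\end{theorem}

\begin{theorem}[Critical output]\label{thm:out-critical}
Suppose $\beta_nn^{-\alpha}\to\gamma\in(0,\infty)$. Let $(Y_j,\Theta_j)_{j\ge1}$ be the points of a Poisson process with intensity measure $\Lambda\otimes\nu_q$, with $\Lambda$ as in Theorem~\ref{thm:critical}. Then
\[
\sqrt{\beta_n}\,\cY_n(q)\Rightarrow V\,\frac{\sum_{j}e^{-Y_j}\sqrt{2Y_j}\,\Theta_j}{\sum_{j}e^{-Y_j}} .
\]
\end{theorem}

\subsection{Subcritical local averaging}
When $\rho$ is differentiable at $q$, the drift and covariance are
\[
\cY(q)=\nabla_{\Sph}\log\rho(q)-\frac{d-1}2\,q,
\qquad
\Sigma(q)=\frac{2^{-d}\pi^{-(d-1)/2}}{\rho(q)}\,\proj_q .
\]

\begin{theorem}[Subcritical output]\label{thm:out-sub}
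Suppose that $\rho$ is differentiable at $q$, that $\beta_n\to\infty$, and that $\beta_nn^{-\alpha}\to0$. Put $\tau_n=\beta_n^{1+\alpha}n^{-\alpha}$. There are random vectors $G_n\Rightarrow\mathcal N(0,\Sigma(q))$ such that
\begin{equation}\label{eq:expansion}
\beta_n\cY_n(q)=V\cY(q)+\tau_n^{1/(2\alpha)}\,VG_n+o_{\PP}(1).
\end{equation}
Consequently:
\begin{enumerate}
\item if $\tau_n\to0$, then $\beta_n\cY_n(q)\toP V\cY(q)$;
\item if $\tau_n\to\tau\in(0,\infty)$, then $\beta_n\cY_n(q)\Rightarrow\mathcal N\bigl(V\cY(q),\tau^{1/\alpha}V\Sigma(q)V^\top\bigr)$;
\item if $\tau_n\to\infty$, then $\bigl(n\beta_n^{1-1/\alpha}\bigr)^{1/2}\,\cY_n(q)\Rightarrow\mathcal N\bigl(0,V\Sigma(q)V^\top\bigr)$.
\end{enumerate}
\end{theorem}

\subsection{Residual dynamics}
The map $z\mapsto z/|z|$ has differential $\proj_q$ at $q$. Hence in case~(1), with $V=\Id$ and a fixed step size $\eta>0$,
\[
\beta_n\left(\frac{q+\eta\cY_n(q)}{|q+\eta\cY_n(q)|}-q\right)\toP\eta\,\proj_q\cY(q)=\eta\,\nabla_{\Sph}\log\rho(q).
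\]
This is the backward-heat update of~\cite[Proposition~4.4]{BCLPR}.

\section{Conclusion}

At and above the critical scale, an attention head cannot distinguish an i.i.d.\ context from a homogeneous Poisson process in the tangent space. Below that scale, as long as $\beta_n\to\infty$, it computes a Gaussian average. These two facts account for the whole classification. We have not treated the extension to dependent keys with rotary embeddings in~\cite[Appendix~F]{BCLPR}, since our coupling uses independence.

\appendix

\section{Standard Facts and Shared Lemmas}\label{app:lemmas}

We use the following textbook facts; see~\cite{Kingman} for the first two and~\cite[Proposition~2.27]{vdV} for the third.
\begin{itemize}
\item[(F1)] For a Poisson process with intensity function $I$, the sum of a function $g\ge0$ over its points has mean $\int gI$. If $\int I=n$, the number of points is Poisson with mean $n$; given this number, the points listed in uniformly random order are i.i.d.\ with density $I/n$.
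\item[(F2)] Keeping each point $u$ independently with probability $r(u)$ gives a Poisson process of intensity $rI$. A union of two independent Poisson processes is Poisson, and the intensities add. The image of a Poisson process under a measurable map is Poisson with the image intensity measure, provided that measure is $\sigma$-finite and has no atoms.
\item[(F3)] Consider, for each $n$, a sum of independent centered random vectors whose norms are bounded by a constant $\varepsilon_n\to0$. If the covariance of the sum tends to $M$, then the sum converges in distribution to $\mathcal N(0,M)$.
\end{itemize}

Set $w(u)=e^{-|u|^2/4}$. Any polynomial times $e^{-|u|^2/2}$ is bounded in absolute value by a constant multiple of $w$.

\begin{lemma}[Localization]\label{lem:local}
Let $h$ be integrable on $\R^p$. Suppose $h(v)=Q(v)+o(|v|^j)$ as $v\to0$, for a polynomial $Q$ and some $j\ge0$. Then, as $b\to\infty$,
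\[
\int w(u)\,\bigl|(h-Q)(u/\sqrt b)\bigr|\de u=o(b^{-j/2}).
\]
In particular, $\int w\,|f_n-1|\to0$.
\end{lemma}

\begin{proof}
Given $\varepsilon>0$, choose $\delta>0$ so that $|(h-Q)(v)|\le\varepsilon|v|^j$ for $0<|v|\le\delta$. The region $|u|\le\delta\sqrt b$ contributes at most $\varepsilon b^{-j/2}\int|u|^jw$. For $b\ge1$, the rest contributes
\[
b^{p/2}\int_{|v|>\delta}e^{-b|v|^2/4}\,|h-Q|\de v\le b^{p/2}e^{-(b-1)\delta^2/4}\int w\,|h-Q|,
\]
which is exponentially small. For the last claim take $h=f$, $Q=1$ and $j=0$.
\end{proof}

Let $\Pi$ be a Poisson process on $\R^p$ with constant intensity $\kappa\in(0,\infty)$. Almost surely its points can be listed as $\xi_1,\xi_2,\dots$ with strictly increasing norms, and $\sum_jw(\xi_j)<\infty$ because this sum has mean $\kappa\int w$. We write $Y_j=|\xi_j|^2/2$.

\begin{lemma}[Coupling]\label{lem:coupling}
Suppose $\kappa_n\to\kappa$. For each $n$, the rescaled context $S_n=\{u_1,\dots,u_n\}$ can be constructed jointly with $\Pi$ so that
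\[
D_n\coloneqq\sum_{u\in S_n\triangle\Pi}w(u)\longrightarrow0\qquad\text{in }L^1,
\]
where $\triangle$ denotes symmetric difference. Consequently:
\begin{enumerate}
\item[(a)] $\sum_ig(u_i)\toP\sum_jg(\xi_j)$ for each measurable $g$ with $|g|/w$ bounded;
\item[(b)] for each $k$, with high probability $u_{(i)}=\xi_i$ for all $i\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $I=\kappa_nf_n$, so that $\int I=n$. Keep each point $u$ of $\Pi$ independently with probability $\min\{1,I(u)/\kappa\}$, and add an independent Poisson process of intensity $(I-\kappa)_+$. By (F2) the result is Poisson with intensity $I$, and the deleted and added points have total intensity $|I-\kappa|$.

List the $N$ resulting points in uniformly random order. Bring the list to length $n$, by cutting off its end or by appending independent points of density $I/n$. By (F1) we obtain $n$ i.i.d.\ points of density $I/n$, as required. Given $N$, each of the $|N-n|$ points cut off or appended also has density $I/n$. Since $\E|N-n|\le(\operatorname{Var}N)^{1/2}=\sqrt n$,
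\[
\E D_n\le\int w\,|\kappa_nf_n-\kappa|+\frac{\kappa_n}{\sqrt n}\int wf_n,
\]
and this tends to zero by Lemma~\ref{lem:local}.

The two sums in (a) differ by at most $D_n\sup(|g|/w)$. For (b), note that $D_n<w(\xi_k)$ with high probability. On that event $S_n\triangle\Pi$ has no point of norm at most $|\xi_k|$.
\end{proof}

Our theorems depend only on the law of the context for each $n$, so we may prove them under this coupling.

\section{Supercritical Regime: Proof of Theorem~\ref{thm:super}}\label{app:super}

Take $b_n=a_n=(C(q)n)^\alpha$, so that $\kappa_n=\kappa=\rho(q)/C(q)$ and $\lambda_n\coloneqq\beta_n/a_n\to\infty$. We show that
\begin{equation}\label{eq:leftover}
L_n\coloneqq\sum_{i=2}^n(1+|u_{(i)}|)\,A_{(i)}\toP0 .
\end{equation}
This proves the theorem, because $1-A_{(1)}\le L_n$.

With high probability $u_{(1)}=\xi_1$. On that event, each $u\in S_n$ has $|u|^2/2\ge Y_1$ and receives weight at most $e^{-\lambda_n(|u|^2/2-Y_1)}$. Hence, once $\lambda_n\ge1$,
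\[
L_n\le\sum_{j\ge2}(1+|\xi_j|)\,e^{-\lambda_n(Y_j-Y_1)}+e^{Y_1}\sum_{u\in S_n\setminus\Pi}(1+|u|)\,e^{-|u|^2/2}.
\]
The first sum is finite when $\lambda_n$ is replaced by $1$, so it tends to zero almost surely by dominated convergence. The second sum is at most a constant times $D_n$. \qed

\section{Critical Regime: Proof of Theorem~\ref{thm:critical}}\label{app:critical}

Take $b_n=\beta_n$, so that $\kappa_n\to\kappa=\rho(q)\gamma^{-1/\alpha}$. By (F2) and~\eqref{eq:volume}, the $Y_j=|\xi_j|^2/2$ form a Poisson process with intensity measure $\Lambda$. By Lemma~\ref{lem:coupling}(b), with high probability $A_{(i)}=e^{-Y_i}/Z_n$ for all $i\le k$. By Lemma~\ref{lem:coupling}(a) with $g(u)=e^{-|u|^2/2}$, we have $Z_n\toP\sum_je^{-Y_j}\in(0,\infty)$. \qed

\section{Subcritical Regime: Proof of Theorem~\ref{thm:sub}}\label{app:sub}

The largest weight $A_{(1)}=1/\sum_ie^{-\beta_n(T_i-T_{(1)})}$ is nondecreasing in $\beta_n$. For the first claim we may therefore replace $\beta_n$ by $\max\{\beta_n,n^{\alpha/2}\}$, and so we assume $\beta_n\to\infty$ throughout.

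Take $b_n=\beta_n$, so that $\kappa_n=m_n\rho(q)/C(q)\to\infty$. For each real measurable $g$ with $|g|/w$ bounded,
\begin{equation}\label{eq:lln}
\frac1{\kappa_n}\sum_{i=1}^ng(u_i)\toP\int g .
\end{equation}
Indeed, by Lemma~\ref{lem:local} the left side has mean $\int gf_n\to\int g$ and variance at most $\kappa_n^{-1}\int g^2f_n\to0$. The choice $g(u)=e^{-|u|^2/2}$ gives
\begin{equation}\label{eq:Z}
Z_n/\kappa_n\toP(2\pi)^{p/2},\qquad\text{that is,}\qquad Z_n/m_n\toP\Gamma(1+1/\alpha).
\end{equation}
In particular $A_{(i)}\le1/Z_n\toP0$.

For $s>0$, let $N_s$ be the number of $u_i$ in the ball $B_s=\{|u|^2/2\le s^\alpha\}$. This ball has volume $sC(q)/\rho(q)$ by~\eqref{eq:volume}. Its standard Gaussian measure is $H(s)$, since half a $\chi^2_p$ variable has the gamma law with shape $1/\alpha$. Applying~\eqref{eq:lln} to $\mathbf 1_{B_s}$ and to $e^{-|u|^2/2}\mathbf 1_{B_s}$, we get
\[
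N_s/m_n\toP s,\qquad\sum_{i\le N_s}A_{(i)}\toP H(s).
\]
If $0<s<x<t$, then with high probability $N_s<k_n\le N_t$, and therefore
\[
s^\alpha\le\beta_nT_{(k_n)}\le t^\alpha,\qquad
\sum_{i\le N_s}A_{(i)}\le\sum_{i\le k_n}A_{(i)}\le\sum_{i\le N_t}A_{(i)} .
\]
If $x=0$, the same holds with both lower bounds replaced by $0$. Letting $s,t\to x$ yields $\beta_nT_{(k_n)}\toP x^\alpha$ and $\sum_{i\le k_n}A_{(i)}\toP H(x)$. By~\eqref{eq:Z},
\[
m_nA_{(k_n)}=\frac{m_n}{Z_n}\,e^{-\beta_nT_{(k_n)}}\toP\frac{e^{-x^\alpha}}{\Gamma(1+1/\alpha)} .
\]
Dividing by the case $k_n=1$, $x=0$ gives the limit of $A_{(k_n)}/A_{(1)}$. \qed

\section{Attention Outputs in the Three Regimes}\label{app:outputs}

By linearity we may assume $V=\Id$.

\subsection{Supercritical output: proof of Theorem~\ref{thm:out-super}}
Use the coupling of Appendix~\ref{app:super}. By~\eqref{eq:rescaled}, $\sqrt{a_n}\,|x_{(i)}-x_{(1)}|\le2|u_{(i)}|$. So on the event $u_{(1)}=\xi_1$,
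\[
\bigl|\sqrt{a_n}\,\cY_n(q)-\xi_1\bigr|\le2L_n+\bigl|\sqrt{a_n}(x_{(1)}-q)-\xi_1\bigr|\le2L_n+\frac{|\xi_1|^2}{\sqrt{a_n}} .
\]
By~\eqref{eq:leftover}, $\sqrt{a_n}\,\cY_n(q)\toP\xi_1$. The event $Y_1>r$ says that $\Pi$ misses the ball $\{|u|^2/2\le r\}$, and by~\eqref{eq:volume} it has probability $e^{-r^{1/\alpha}}$. The law of $\xi_1$ is invariant under orthogonal maps of $\R^p$, so its direction is uniform and independent of its norm $\sqrt{2Y_1}$. \qed

\subsection{Critical output: proof of Theorem~\ref{thm:out-critical}}
Use the coupling of Appendix~\ref{app:critical}. By~\eqref{eq:rescaled},
\[
\Bigl|\sqrt{\beta_n}\,\cY_n(q)-\frac1{Z_n}\sum_iu_i\,e^{-|u_i|^2/2}\Bigr|
\le\frac1{\sqrt{\beta_n}\,Z_n}\sum_i|u_i|^2e^{-|u_i|^2/2}.
\]
Lemma~\ref{lem:coupling}(a) applies to $Z_n$ and to both sums. Hence the right side tends to zero in probability, and $\sqrt{\beta_n}\,\cY_n(q)\toP\sum_je^{-Y_j}\xi_j\big/\sum_je^{-Y_j}$. Write $\xi_j=\sqrt{2Y_j}\,\Theta_j$. By (F2) and polar coordinates, the pairs $(Y_j,\Theta_j)$ form a Poisson process with intensity measure $\Lambda\otimes\nu_q$. \qed

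\subsection{Subcritical output: proof of Theorem~\ref{thm:out-sub}}
Take $b_n=\beta_n$, so that $\kappa_n\to\infty$, and abbreviate $\beta=\beta_n$. The vectors
\[
X_i=\sqrt\beta\,(x_i-q)\,e^{-\beta T_i}=\sqrt\beta\,\psi\bigl(u_i/\sqrt\beta\bigr)\,e^{-|u_i|^2/2}
\]
are i.i.d., and $|X_i|=|u_i|e^{-|u_i|^2/2}\le1$.

Let $\ell=\nabla_{\Sph}\log\rho(q)$. By~\eqref{eq:f}, $f(v)=1+\langle\ell,v\rangle+o(|v|)$. So the integrable functions $\psi f$ and $\psi\psi^\top f$ satisfy
\[
(\psi f)(v)=v+\langle\ell,v\rangle v-\tfrac12|v|^2q+o(|v|^2),\qquad
(\psi\psi^\top f)(v)=vv^\top+o(|v|^2).
\]
Apply Lemma~\ref{lem:local} to each entry, with $j=2$. The linear term integrates to zero by symmetry, and we obtain
\begin{align*}
\mu_n\coloneqq\frac{n\sqrt\beta}{\kappa_n}\,\E X_1
&=\beta\int(\psi f)\bigl(u/\sqrt\beta\bigr)\,e^{-|u|^2/2}\de u\\
&\longrightarrow\int\bigl(\langle\ell,u\rangle u-\tfrac12|u|^2q\bigr)e^{-|u|^2/2}\de u=(2\pi)^{p/2}\,\cY(q),\\
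\frac n{\kappa_n}\,\E\bigl[X_1X_1^\top\bigr]
&=\beta\int(\psi\psi^\top f)\bigl(u/\sqrt\beta\bigr)\,e^{-|u|^2}\de u\\
&\longrightarrow\int uu^\top e^{-|u|^2}\de u=\tfrac12\pi^{p/2}\,\proj_q .
\end{align*}
Centering does not change the second limit, because $(n/\kappa_n)|\E X_1|^2=\rho(q)\beta^{-1-1/\alpha}|\mu_n|^2$ tends to zero. So (F3), with $\varepsilon_n=2/\sqrt{\kappa_n}$, gives
\[
U_n\coloneqq\frac1{\sqrt{\kappa_n}}\sum_{i=1}^n(X_i-\E X_i)\Rightarrow\mathcal N\bigl(0,\tfrac12\pi^{p/2}\proj_q\bigr).
\]
Since $\beta/\kappa_n=\tau_n^{1/\alpha}/\rho(q)$, we have the identity
\[
\beta\,\cY_n(q)=\frac{\sqrt\beta}{Z_n}\sum_{i=1}^nX_i=\frac{\kappa_n}{Z_n}\,\mu_n+\tau_n^{1/(2\alpha)}G_n,
\qquad G_n\coloneqq\frac{\kappa_n}{Z_n}\,\frac{U_n}{\sqrt{\rho(q)}} .
\]
By~\eqref{eq:Z}, $\kappa_n/Z_n\toP(2\pi)^{-p/2}$. The first term therefore tends to $\cY(q)$ in probability. By Slutsky's theorem, $G_n$ has a centered Gaussian limit with covariance
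\[
\frac{\pi^{p/2}}{2(2\pi)^{p}\rho(q)}\,\proj_q=\Sigma(q).
\]
This proves~\eqref{eq:expansion}, and with it (1) and (2). For (3), divide~\eqref{eq:expansion} by $\tau_n^{1/(2\alpha)}$ and note that $\beta\,\tau_n^{-1/(2\alpha)}=(n\beta^{1-1/\alpha})^{1/2}$. \qed

\end{document}
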